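\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PCA}{P_{\mathrm{PCA}}}
\newcommand{\cmiss}{c_{\mathrm{miss}}}
\newcommand{\calarm}{c_{\mathrm{alarm}}}
\newcommand{\crest}{c_{\mathrm{rest}}}

\title{The Risk Shadow of Principal Component Analysis:
Short Proofs from Two Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tembine's \emph{Risk Shadow} theorem says that Principal Component Analysis
(PCA) can keep almost all the variance of the data and none of the information
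about a rare class. The best classifier is then a constant, whose high accuracy
hides a large tail risk. We derive the theorem from one averaging identity,
including the tail-risk clause that the original proof only asserts. A second
identity, between two reflections, proves the accompanying theorem on subspace
rotation without resolvents or contour integrals. The two accompanying
dominance theorems, for exPCA and exp2PCA, are false as stated. We give
counterexamples and short proofs of corrected versions.
\end{abstract}

\section{Introduction}

PCA chooses a subspace by looking at second moments, whereas a classifier built
on that subspace is judged by the cost of its mistakes.
Tembine~\cite{tembine} studies how far these criteria can diverge when the
costly class is rare, and calls the extreme case a Risk Shadow. We write
T1--T6 for the first six theorems of that paper. We take its main theorem to be
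the result announced in its title and at the start of its abstract. It is
stated there in three parts: information erasure (T1), Bayes collapse (T2), and
the shadow itself (T3). Our question is:
\begin{quote}
\emph{How little is needed to prove that PCA casts a Risk Shadow?}
\end{quote}
One observation suffices:
\begin{quote}
\emph{A classifier whose input is independent of the label is a lottery over
constant classifiers.}
\end{quote}
A lottery cannot beat its best outcome, either in expected cost or in expectile
risk.

\subsubsection*{Related Work on Discarded Components, Expectiles and
Eigenspaces}

One line of work concerns the components that PCA discards.
Jolliffe~\cite{jolliffe} showed that they can matter in regression, and
Chang~\cite{chang} that they can carry the separation of a mixture. That an
uninformative observation has no decision value is the simplest case of
Blackwell's comparison of experiments~\cite{blackwell}.

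A second line concerns expectiles. Their first-order condition is due to Newey
and Powell~\cite{newey}, and their behavior under mixtures is well
understood~\cite{weber,bellini}. Our use of that condition is the standard
argument of this literature. Expectile versions of PCA, with objectives
different from those of~\cite{tembine}, appear in~\cite{tran}.

A third line concerns perturbed eigenspaces. Their first-order expansion is
classical. It is usually obtained from contour integrals~\cite{kato,kl}, as
in~\cite{tembine}. Wahl~\cite{wahl} works with reduced resolvents instead and
proves finer weighted bounds; see also~\cite{jw}. Closest to our argument are
the Sylvester equation of Kenney and Laub for the derivative of the matrix sign
function~\cite{kenney}, \cite[Ch.~5]{higham}, and Li's use of an exact
Sylvester equation for polar factors~\cite{li}. Our identity~\eqref{eq:reflect}
is an exact form of the former. The norm bound it yields is of Davis--Kahan
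type, and reflections already occur in their work~\cite{dk}.

\subsubsection*{Contributions}
\begin{enumerate}
\item We prove T1--T3 together from one finite sum, and supply the tail-risk
bound and the example that T3 requires (Theorem~\ref{thm:shadow}).
\item We refute the claim T4 that exPCA always recovers information, and prove
it under a tail hypothesis (Propositions~\ref{prop:gauss}
and~\ref{prop:recover}).
\item We prove all four parts of the rotation theorem T5, which has the longest
proof in~\cite{tembine}, from one matrix identity (Theorem~\ref{thm:rotation}).
\item We identify the cost condition missing from the exp2PCA theorem T6. We
prove T6 under this condition and refute it under the reverse one
(Theorem~\ref{thm:dominance}).
\end{enumerate}
No result of~\cite{tembine} is used.

\section*{Table of Notations}
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Description}\\
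\hline
$X$, $Y$, $\pi_k$ & Features, label, class probabilities\\
$\Sigma$, $\lambda_j$, $v_j$ & Covariance and its eigenpairs\\
$\PCA$, $Z$ & PCA embedding and representation\\
$C_{ab}$ & Cost of answering $a$ when $Y=b$\\
$e_\tau$ & Expectile at level $\tau$\\
$\beta_\tau(p)$ & Expectile of a Bernoulli$(p)$ variable\\
$\cR_\tau(P)$ & Least tail risk using $P^\top X$\\
$I$, $H$ & Mutual information, entropy\\
\hline
\end{tabular}
\end{center}

\section{Problem Formulation}

Let $X\in\R^d$ be square integrable, with mean $\mu$ and covariance
$\Sigma=\sum_j\lambda_jv_jv_j^\top$, where the $v_j$ are orthonormal and
$\lambda_1\ge\dots\ge\lambda_d$. Fix $1\le r<d$, and put
$\PCA=[v_1,\dots,v_r]$ and $Z=\PCA^\top X$. The label $Y$ takes values in
$\{1,\dots,K\}$, with $K\ge2$, $\pi_k=\Pbb(Y=k)$ and
$\pi_{\min}=\min_k\pi_k$. Costs satisfy $C_{aa}=0$ and $C_{ab}>0$ for
$a\ne b$. An \emph{embedding} is a $d\times r$ matrix with orthonormal columns.

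\subsection{Latent-Factor Model}

In the model of~\cite{tembine}, the factors $z_j=v_j^\top(X-\mu)$ are mutually
independent, and $Y$ is a Borel function of $(z_j)_{j\in\cM}$ for a nonempty
set $\cM\subseteq\{r+1,\dots,d\}$.

\subsection{The Expectile Functional}

For $\tau\in(0,1)$, the expectile $e_\tau(W)$ is the value of $t$ that
minimizes $\E[\tau(W-t)_+^2+(1-\tau)(t-W)_+^2]$. Put
\[
\varphi_\tau(u)=\tau u_+-(1-\tau)(-u)_+ .
\]
Differentiation shows that $e_\tau(W)$ is the zero of the strictly decreasing
function $t\mapsto\E\varphi_\tau(W-t)$. This also defines it for every
integrable $W$. Thus
\begin{equation}\label{eq:sign}
e_\tau(W)-t\ \text{ has the sign of }\ \E\varphi_\tau(W-t).
\end{equation}
Since $\varphi_\tau$ is increasing and positively homogeneous, $e_\tau$ is
monotone and positively homogeneous, and it fixes constants. For a
Bernoulli$(p)$ variable the zero is
\[
\beta_\tau(p)=\frac{\tau p}{\tau p+(1-\tau)(1-p)} .
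\]
This is nondecreasing in $p$ and $\tau$, and for $p>0$ it tends to $1$ as
$\tau\to1$. By monotonicity, for $W\ge0$ and $c\ge0$,
\begin{equation}\label{eq:two}
\Pbb(W\ge c)\ge p\quad\Longrightarrow\quad e_\tau(W)\ge c\,\beta_\tau(p).
\end{equation}

The tail risk of an embedding $P$ is
\[
\cR_\tau(P)=\inf_h e_\tau\bigl(C_{h(P^\top X),Y}\bigr),
\]
where $h$ ranges over Borel classifiers. The method \emph{exp2PCA} minimizes
$\cR_\tau(P)$, and \emph{exPCA} minimizes $e_\tau(\|X-PP^\top X\|^2)$.

\subsection{The Risk Shadow}

\begin{theorem}[Risk Shadow]\label{thm:shadow}
The following hold in the latent-factor model.
\begin{enumerate}
\item[(i)] $Y$ and $Z$ are independent. Equivalently, $I(Y;Z)=0$, or
$\Pbb(Y=k\mid Z)=\pi_k$ a.s.\ for all $k$.
\item[(ii)] Constant classifiers are optimal, in expected cost and in tail risk
at every level $\tau$:
\begin{align*}
\inf_h\E C_{h(Z),Y}&=\min_a\sum_bC_{ab}\pi_b,\\
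\cR_\tau(\PCA)&=\min_ae_\tau(C_{aY}).
\end{align*}
\item[(iii)] Some classifier of $X$ has zero loss. If $\pi_{\min}>0$, however
small, then $\cR_\tau(\PCA)$ is positive and tends to $\min_a\max_bC_{ab}$ as
$\tau\to1$.
\item[(iv)] For all $K,d,r$ and $\varepsilon\in(0,1)$, the model and the costs
can be chosen as follows. PCA keeps a fraction more than $1-\varepsilon$ of the
variance. A constant classifier has accuracy above $1-\varepsilon$ and expected
cost below $\varepsilon$. Yet $\cR_\tau(\PCA)>1/\varepsilon$ for all $\tau$
near $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $Y$ and $Z$ are functions of disjoint groups of independent factors.

(ii) By (i), for every classifier $h$ and real function $f$,
\begin{equation}\label{eq:average}
\E f(C_{h(Z),Y})=\sum_a\Pbb(h(Z)=a)\,\E f(C_{aY}).
\end{equation}
The right side is at least $\min_a\E f(C_{aY})$. Taking $f(u)=u$ bounds the
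expected cost. Taking $f(u)=\varphi_\tau(u-t)$ with $t=\min_ae_\tau(C_{aY})$
makes every term nonnegative by~\eqref{eq:sign}, so
$e_\tau(C_{h(Z),Y})\ge t$. Constants attain both bounds.

(iii) $Y$ is a function of $X$. With $c_a=\max_bC_{ab}>0$, \eqref{eq:two} gives
$c_a\beta_\tau(\pi_{\min})\le e_\tau(C_{aY})\le c_a$. Apply (ii).

(iv) Take positive priors with $\pi_1=1-p$, where $p$ is small, so that
$\sigma^2=\operatorname{Var}Y\le K^2p<1$. With uniform signs $s_j$, independent
of each other and of $Y$, put
\[
X=(s_1,\dots,s_r,\ \sigma s_{r+1},\dots,\sigma s_{d-1},\ Y-\E Y)
\]
and $C_{ab}=p^{-1/2}\ind_{\{a\ne b\}}$. This is the model with $\cM=\{d\}$, and
PCA keeps the fraction $r/(r+(d-r)\sigma^2)$ of the variance. The constant $1$
has accuracy $1-p$ and expected cost $\sqrt p$. By (ii),
$\cR_\tau(\PCA)=p^{-1/2}\beta_\tau(p)$, which is at least $1/(2\sqrt p)$ for
$\tau\ge1-p$. Let $p\to0$.
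\end{proof}

\begin{remark}[Relation to T1--T3]
Part (i) is T1, and its proof is the one in~\cite{tembine}. The first formula
of (ii) is T2. With zero--one costs it says that a constant attains the best
accuracy. Part (iv) contains the accuracy claim of T3.

T3 also calls the tail risk unbounded. For one fixed cost matrix this cannot
hold literally, since no loss exceeds $\max_{a,b}C_{ab}$. We have proved it in
both a relative and an absolute sense. By (iii), the ratio to the uncompressed
risk is infinite in every model with positive priors. By (iv), the risk itself
is unbounded along a family whose accuracy tends to $1$ and whose expected cost
tends to $0$.
\end{remark}

\subsection{Unsupervised Recovery by exPCA}

Let $P_\tau$ be an exPCA embedding. T4 asserts that
$\lim_{\tau\to1}I(Y;P_\tau^\top X)>0$ throughout the latent-factor model. This
is false.

\begin{proposition}[Gaussian Counterexample]\label{prop:gauss}
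Let $X=(z_1,z_2)$ be centered Gaussian with covariance
$\operatorname{diag}(\lambda_1,\lambda_2)$, where $\lambda_1>\lambda_2>0$. Let
$r=1$ and let $Y$ be any Borel function of $z_2$. Then exPCA equals PCA, and
$I(Y;P_\tau^\top X)=0$, for every $\tau$.
\end{proposition}

\begin{proof}
If $w$ is a unit normal to the retained line, the reconstruction error
$(w^\top X)^2$ has the law of $(w^\top\Sigma w)G^2$ with $G$ standard normal.
Its expectile $(w^\top\Sigma w)\,e_\tau(G^2)$ is least exactly at $w=\pm v_2$.
Apply Theorem~\ref{thm:shadow}(i).
\end{proof}

The conclusion of T4 does hold when the informative factors dominate the tails.
We use the lower semicontinuity of mutual information~\cite{posner}: if
$(Y,V_n)\to(Y,V)$ in law, then $I(Y;V)\le\liminf I(Y;V_n)$.

\begin{proposition}[Recovery of Unbounded Factors]\label{prop:recover}
In the latent-factor model, suppose that at most $r$ factors are essentially
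unbounded, and that these include every $z_j$ with $j\in\cM$. Then
$I(Y;P_\tau^\top X)\to H(Y)$ as $\tau\to1$.
\end{proposition}

\begin{proof}
Put $Q_\tau=I_d-P_\tau P_\tau^\top$. An embedding that keeps all unbounded
factors has reconstruction error at most some constant $b$. Hence
$e_\tau(\|Q_\tau X\|^2)\le b$, and~\eqref{eq:sign} gives
\[
\tau\,\E(\|Q_\tau X\|^2-b)_+\le(1-\tau)b .
\]
By compactness it suffices to consider a sequence $\tau\to1$ along which
$Q_\tau$ converges to a projector $Q$. Fatou's lemma gives $\|QX\|^2\le b$ a.s.
For $j\in\cM$, the vector $QX$ is $z_jQv_j$ plus a term independent of the
unbounded $z_j$, so $Qv_j=0$. Thus $Y$ is a function of $(I_d-Q)X$.
Semicontinuity, applied to $(I_d-Q_\tau)X$, gives
$\liminf I(Y;P_\tau^\top X)\ge H(Y)$. The information never exceeds $H(Y)$.
\end{proof}

\subsection{Geometric Subspace Misalignment}

T5 compares the dominant eigenspaces of $\Sigma$ and of a tail-weighted matrix
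$\Sigma'=\Sigma+\Delta$. We allow any symmetric $\Delta$ and do not assume the
latent-factor model. Put $\Pi=\PCA\PCA^\top$ and $\Pi^\perp=I_d-\Pi$, and write
$A_{ij}=v_i^\top Av_j$ for a $d\times d$ matrix $A$. We use Weyl's inequality:
corresponding ordered eigenvalues of $\Sigma$ and $\Sigma'$ differ by at most
the operator norm $\|\Delta\|$.

\begin{theorem}[Rotation of Principal Subspaces]\label{thm:rotation}
Let $\delta=\lambda_r-\lambda_{r+1}>0$ and $\eta=\|\Delta\|<\delta/2$. Then
$\Sigma'$ has a unique, isolated dominant eigenspace of dimension $r$. Let
$\Pi'$ be its orthogonal projector, and put
\[
d_G=\|\Pi'-\Pi\|_F/\sqrt2,\qquad \kappa=\|\Pi^\perp\Delta\Pi\|_F .
\]
The following hold, with error terms taken as $\eta\to0$ for fixed $\Sigma$.
\begin{enumerate}
\item[(i)] $\Pi'=\Pi$ if and only if $\kappa=0$.
\item[(ii)] If $\kappa>0$, then $d_G>0$.
\item[(iii)] The projector satisfies
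\[
\Pi'-\Pi=\sum_{i\le r<j}
\frac{\Delta_{ij}(v_iv_j^\top+v_jv_i^\top)}{\lambda_i-\lambda_j}+O(\eta^2).
\]
\item[(iv)] The distance satisfies
\begin{align*}
d_G^2&=\sum_{i\le r<j}\frac{\Delta_{ij}^2}{(\lambda_i-\lambda_j)^2}+O(\eta^3),\\
d_G&\le\frac{\kappa}{\delta-2\eta}=\frac{\kappa}{\delta}+O(\eta^2).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Shift both matrices by the same multiple of $I_d$, so that
$\lambda_r=\delta/2=-\lambda_{r+1}$, and put $\gamma=\delta/2-\eta>0$. By
Weyl's inequality, $r$ eigenvalues of $\Sigma'$ are at least $\gamma$ and the
others are at most $-\gamma$. This defines $\Pi'$.

Let $J=2\Pi-I_d$ and $J'=2\Pi'-I_d$, and put $D=\Pi'-\Pi=(J'-J)/2$. The
reflections $J$ and $J'$ square to $I_d$ and commute with $\Sigma$ and
$\Sigma'$ respectively. Multiplying out gives
\begin{equation}\label{eq:reflect}
(J\Sigma')D+D(J'\Sigma')=\tfrac12(\Sigma'-J\Sigma'J)=B,
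\end{equation}
where $B=\Pi^\perp\Delta\Pi+\Pi\Delta\Pi^\perp$.

Both $A=J\Sigma'=|\Sigma|+J\Delta$ and $A=J'\Sigma'=|\Sigma'|$ satisfy
$x^\top Ax\ge\gamma\|x\|^2$. The Frobenius inner product of~\eqref{eq:reflect}
with $D$ therefore yields
\[
2\gamma\|D\|_F^2\le\langle B,D\rangle\le\sqrt2\,\kappa\,\|D\|_F .
\]
This is the inequality in (iv). In particular $\kappa=0$ forces $D=0$, and the
converse is read off~\eqref{eq:reflect}. This proves (i) and (ii).

We now have $D=O(\eta)$, so both coefficients in~\eqref{eq:reflect} equal
$|\Sigma|+O(\eta)$. Taking entries,
\[
(|\lambda_i|+|\lambda_j|)\,D_{ij}=B_{ij}+O(\eta^2).
\]
For $i\le r<j$ we have $B_{ij}=\Delta_{ij}$ and
$|\lambda_i|+|\lambda_j|=\lambda_i-\lambda_j$. If $i,j\le r$ or $i,j>r$, then
$B_{ij}=0$. As $D$ is symmetric, this is (iii). Taking squared Frobenius norms
gives the expansion in (iv).
\end{proof}

\section{Decision-Theoretic Subspace Learning}

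T6 replaces the latent-factor model by positive priors and two assumptions on a
critical class $m$.
\begin{itemize}
\item \textbf{Erasure:} $\ind_{\{Y=m\}}$ is independent of $Z$.
\item \textbf{Discriminability:} for some embedding $P_*$, the image under
$P_*^\top$ of the support of $X$ given $Y=m$ is disjoint from the corresponding
images for the other classes.
\end{itemize}
It concludes that exp2PCA has strictly smaller tail risk than PCA for all
$\tau$ near $1$. Three costs govern this comparison:
\begin{gather*}
\cmiss=\min_{a\ne m}C_{am},\qquad \calarm=\max_{b\ne m}C_{mb},\\
\crest=\min_{a\ne m}\max_{b\ne m}C_{ab}.
\end{gather*}
The hypotheses of T6 are $\cmiss>\calarm$ and
$\cmiss\gg\max_{a,b\ne m}C_{ab}$. They do not compare $\calarm$ with $\crest$.

\begin{theorem}[Dominance of exp2PCA]\label{thm:dominance}
Fix positive priors and costs with $\cmiss\ge\calarm$.
\begin{enumerate}
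\item[(i)] Under erasure and discriminability, for every $\tau$,
\[
\cR_\tau(P_*)\le\crest,\qquad
\cR_\tau(\PCA)\ge\calarm\,\beta_\tau(\pi_m\pi_{\min}).
\]
If $\calarm>\crest$, it follows for all $\tau$ near $1$ that
$\inf_P\cR_\tau(P)<\cR_\tau(\PCA)$, so no exp2PCA solution spans the PCA
subspace.
\item[(ii)] If $\calarm<\crest$, some distribution satisfies both assumptions
and has $\inf_P\cR_\tau(P)=\cR_\tau(\PCA)$ for all $\tau$ near $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The projected support of class $m$ is $\sigma$-compact, hence Borel. Almost
surely it contains $P_*^\top X$ exactly when $Y=m$. Answer $m$ on this set, and
elsewhere answer a class $a$ that attains $\crest$. The loss is at most
$\crest$ a.s.

Next choose $b\ne m$ with $C_{mb}=\calarm$. Any classifier $h=h(Z)$ loses at
least $\calarm$ on the disjoint events $\{h\ne m,Y=m\}$ and $\{h=m,Y=b\}$. By
erasure their total probability is
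\begin{align*}
&\pi_m\Pbb(h\ne m)+\Pbb(h=m,Y=b)\\
&\quad\ge\pi_m\bigl[\Pbb(h\ne m,Y=b)+\Pbb(h=m,Y=b)\bigr],
\end{align*}
and the right side equals $\pi_m\pi_b$. Apply~\eqref{eq:two}.

(ii) Take $r=1$ and $X=(s,\ind_{\{Y=m\}})$, with $s$ a uniform sign independent
of $Y$. Then $Z=s$, and both assumptions hold with $P_*=(0,1)^\top$. Put
$\widetilde C_{ab}=C_{ab}\ind_{\{b\ne m\}}$. Any classifier $h$ of $X$ loses at
least $\widetilde C_{h(s,0),Y}$. The proof of Theorem~\ref{thm:shadow}(ii) uses
only independence and applies to $\widetilde C$. So the tail risk of $h$ is at
least $\min_ae_\tau(\widetilde C_{aY})$. For $a\ne m$ and $\tau$ near $1$,
\[
e_\tau(\widetilde C_{aY})\ge\crest\,\beta_\tau(\pi_{\min})
>\calarm\ge e_\tau(C_{mY}).
\]
Since $\widetilde C_{mY}=C_{mY}$, no classifier of $X$ beats the constant $m$,
which is also available after PCA.
\end{proof}

\begin{remark}
For $K=2$ we have $\crest=0$, so T6 is true, and at every $\tau$. For general
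$K$, the last step of its proof in~\cite{tembine} uses an unstated assumption,
that an average of the $C_{mb}$ exceeds $\max_{a,b\ne m}C_{ab}$. This implies
$\calarm>\crest$, so part (i) covers that version.
\end{remark}

\section{Explicit Benchmarks (2D, $r=1$)}

\subsection{A Four-Point Risk Shadow}
Take $K=d=2$ and $p=10^{-6}$ in the proof of Theorem~\ref{thm:shadow}(iv). Then
$\sigma^2=p(1-p)$, so PCA keeps more than $99.9999\%$ of the variance. The
majority rule has accuracy $99.9999\%$ and expected cost $0.001$. At
$\tau=1-10^{-6}$, the least tail risk after PCA is $500$. On the discarded axis
it is $0$.

\subsection{Three Classes without Dominance}
Take $m=3$ and
\[
C=\begin{pmatrix}0&2&N\\2&0&N\\1&1&0\end{pmatrix}.
\]
For large $N$ these costs meet the hypotheses of T6. Since
$\calarm=1<2=\crest$, Theorem~\ref{thm:dominance}(ii) contradicts its
conclusion, however large $N$ is.

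\section{Conclusion and Outlook}

Identity~\eqref{eq:average} gives the collapse of expected cost and of tail
risk in one step, and the Risk Shadow follows by evaluating a Bernoulli
expectile. Identity~\eqref{eq:reflect} gives the invariance criterion, the
distance bound and the expansion of the rotated subspace.

\subsection*{Limitations and Open Directions}
The original arguments for T1--T3 are already short, and we do not shorten the
independence step. The gain there is that one finite sum replaces the
conditioning argument and also proves the tail clause. The large savings in
length and machinery are in T5 and the corrected T6. T4 and T6 cannot be proved
as stated. Proposition~\ref{prop:recover} gives only a sufficient condition for
recovery by exPCA, and Theorem~\ref{thm:dominance} leaves open the case
$\calarm=\crest$. We have not examined the later theorems or the experiments
of~\cite{tembine}.

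\end{document}
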